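# WORST-CASE COMPLEXITY OF PARTIAL LINEARIZATION OVER ALL STEPSIZE RULES FOR SEPARABLE NETWORK EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the choice of stepsizes can speed up the partial linearization method with all-or-nothing loading, in the worst case over networks with given arc costs. Costs and disutilities are separable and continuous. Each cost is constant or strictly increasing, and the disutilities are nonincreasing. We introduce an index that depends only on the costs, a vector of arc flows and an accuracy. Its largest value near the equilibrium, together with the number of congestible arcs, bounds the work of a new stepsize rule without linesearch. Conversely, whenever the index exceeds a constant multiple of that number of arcs, some network with the same costs needs this much work for every stepsize sequence, up to absolute factors in work and accuracy. For smooth costs with positive equilibrium flows $f_a^*$ and slopes, the worst-case complexity for a small gap $\delta$, from a bounded initial gap, has the exact order $\big(\sum_a f_a^*\sqrt{c_a'(f_a^*)}\big)^2/\delta$. Neither descent rules nor nonincreasing stepsizes have the guarantee of the new rule.

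## KEYWORDS

Network Equilibrium Problem, Partial Linearization Method, Stepsize Choice, Iteration Complexity, Lower Bounds

## 1. INTRODUCTION

Conditional gradient and partial linearization methods are classical tools for network equilibrium problems, since their directions come from shortest path computations (LeBlanc et al 1975; Evans 1976; Patriksson 2015). Once the direction is found, only the stepsize remains to be chosen. Konnov, Laitinen and Pinyagina replaced the linesearch with the adaptive majorant rule of (Konnov 2018). They proved convergence for continuous costs and observed shorter running times, usually with more iterations. This raises two questions: how many iterations does the best stepsize choice need, and can this number be attained without linesearch?

The standard complexity estimates involve a curvature or Hölder constant of the whole feasible set (Jaggi 2013; Nesterov 2018; Peña 2023). In a network, such a constant reflects the heaviest load that could be put on an arc. It can be arbitrarily large for a given equilibrium, and it can be infinite for queueing delays. Bounds that avoid this dependence are known for packing and concurrent flow problems (Grigoriadis et al 1996; Bienstock et al 2002; Garg et al 2007) and for logarithmically homogeneous barriers (Zhao et al 2023). The classical lower bounds concern exact linesearch (Canon et al 1968), or hold only while the number of iterations is below the dimension (Jaggi 2013).

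In this paper we answer both questions in the worst case over networks with given separable continuous costs, each constant or strictly increasing, and with separable nonincreasing disutilities.

Theorem 1 bounds the work of a new rule in terms of the costs near the equilibrium flows. The paths, the number of origin-destination pairs, the demand bounds and the disutilities do not otherwise enter. Theorem 2 is a converse for arbitrary stepsizes, even ones chosen with full knowledge of the solution. Neither theorem needs smoothness or polynomial growth of the costs.

For smooth costs with positive equilibrium flows and slopes, both bounds reduce to $\kappa/\delta$ for a small gap $\delta$ (Theorem 3), where

$$\kappa=\Big(\sum_a f_a^*\sqrt{c_a'(f_a^*)}\Big)^2 .$$

Theorem 4 gives an upper bound at every accuracy for power costs. Two examples then show that a rule with this guarantee must sometimes increase the stepsize and must sometimes increase the objective function.

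Two ingredients come from earlier work. Limiting a step by a bottleneck arc and counting steps with a potential on the arcs goes back to (Garg et al 2007). Stages that reduce the gap by a fixed factor are used, for instance, in (Kerdreux et al 2019).

Our lower bounds concern all-or-nothing directions with one common stepsize, and the hard network depends on the required accuracy. They therefore do not conflict with faster asymptotic rates on a fixed polytope (Wirth et al 2023; Harks 2026), whose constants depend on that polytope.

## 2. PARTIAL LINEARIZATION METHOD

We first fix notation for the scheme of (Mine et al 1981). Let $\psi=\mu+\chi$ be minimized over a convex compact set $U$, where $\mu$ and $\chi$ are convex and $\mu$ is differentiable. At a point $u$, the method finds a minimizer $\bar u$ of $\langle\mu'(u),\cdot\rangle+\chi$ over $U$ and moves to

$$u^+=u+\lambda(\bar u-u),\qquad \lambda\in[0,1]. \tag{1}$$

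The gap and the linearization error are

$$G(u)=\langle\mu'(u),u-\bar u\rangle+\chi(u)-\chi(\bar u),\qquad D(v,u)=\mu(v)-\mu(u)-\langle\mu'(u),v-u\rangle .$$

The definition of $\bar u$ and the convexity of $\chi$ give, respectively,

$$\psi(v)\ge\psi(u)-G(u)+D(v,u)\quad\forall v\in U, \tag{2}$$

$$\psi(u^+)\le\psi(u)-\lambda G(u)+D(u^+,u). \tag{3}$$

Let $u^*$ be a solution and $\psi^*=\psi(u^*)$. Since $G(u^*)=0$, inequality (2) implies

$$D(u,u^*)\le\psi(u)-\psi^*\le G(u). \tag{4}$$

We prove upper bounds for $G$ and lower bounds for $\psi-\psi^*$. By (4), each of them holds for both measures.

## 3. NETWORK EQUILIBRIUM PROBLEMS

Let $A$ be a finite set of arcs and $W$ a finite set of origin-destination (O/D) pairs. A pair $w$ has a set of paths $P_w$ and a demand $y_w\in[\hat\gamma_w,\check\gamma_w]$, where $0\le\hat\gamma_w\le\check\gamma_w<\infty$. Equal bounds mean fixed demand. The feasible set is

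$$U=\Big\{u=(x,y)\ \Big|\ x\ge0,\ \sum_{p\in P_w}x_p=y_w\in[\hat\gamma_w,\check\gamma_w],\ w\in W\Big\}.$$

The flow $f_a$ on an arc is the sum of the flows $x_p$ on the paths through it. The following assumptions hold throughout.

**(A1)** Each disutility $h_w(y_w)$ is continuous and nonincreasing.

**(A2)** Each cost $c_a(f_a)$ is nonnegative. It is either constant, or continuous and strictly increasing on an interval $[0,b_a)$ with $b_a\le\infty$. If $b_a$ is finite, then $\int_0^{b_a}c_a(t)\,dt=\infty$.

Arcs with strictly increasing costs are called *congestible*. They form the set $A_0$, and $m=|A_0|\ge1$. Finite values of $b_a$ cover queueing delays such as $1/(b_a-t)$. Starting points and iterates are required to satisfy $f_a<b_a$.

The equilibria are the minimizers over $U$ of $\psi=\mu+\chi$, where

$$\mu(u)=\sum_{a\in A}\int_0^{f_a}c_a(t)\,dt,\qquad \chi(u)=-\sum_{w\in W}\int_0^{y_w}h_w(t)\,dt .$$

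The point $\bar u$ is computed as in (Konnov et al 2016), in the all-or-nothing form.

**Algorithm A.** For each pair $w$, find one shortest path under the current costs, and let $\pi_w$ be its cost. If $h_w(\hat\gamma_w)\le\pi_w$, take $\bar y_w=\hat\gamma_w$. Otherwise, if $h_w(\check\gamma_w)\ge\pi_w$, take $\bar y_w=\check\gamma_w$. In the remaining case, solve $h_w(\bar y_w)=\pi_w$. Send all of $\bar y_w$ along the chosen path.

We denote the resulting arc flows by $\bar f_a\ge0$. For $a\in A_0$ put

$$D_a(t,s)=\int_s^t\big(c_a(\tau)-c_a(s)\big)\,d\tau,\qquad e_a(s,t)=\big(c_a(t)-c_a(s)\big)(t-s),$$

and write $e_a(J)=e_a(s,t)$ for an interval $J=[s,t]$. Then $D(v,u)=\sum_{a\in A_0}D_a(f_a(v),f_a(u))$. Monotonicity of $c_a$ gives

$$e_a\big(s,\tfrac{s+t}{2}\big)\le D_a(t,s)\le e_a(s,t). \tag{5}$$

From now on, sums over $a$ and flow vectors $f$ refer to $A_0$. By (4), the equilibrium flow vector $f^*$ is unique.

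We now define the index. For $\eta>0$ let

$$\ell_a(t,\eta)=\min\{|J| : J\subset[0,b_a)\text{ a closed interval},\ t\in J,\ e_a(J)\ge\eta\}.$$

The minimum is positive and is attained with $e_a(J)=\eta$. For $\Delta>0$ put

$$N(f,\eta)=\sum_a\frac{f_a}{\ell_a(f_a,\eta)},\qquad \nu(f,\Delta)=\inf\{n>0 : N(f,\Delta/n)\le n/32\}.$$

Thus $N$ measures each flow in units of the shortest interval around it on which the error $\eta$ occurs.

We need some elementary properties of these quantities. The length $\ell_a(t,\eta)$ is nondecreasing in $\eta$. So is $\eta/\ell_a(t,\eta)$, because it is the largest increment of $c_a$ over intervals $J\ni t$ with $e_a(J)=\eta$. Hence both are continuous in $\eta$. By uniform continuity of $c_a$ on compact sets, $\eta/\ell_a(t,\eta)\to0$ as $\eta\to0$, uniformly for $t$ in a compact subset of $[0,b_a)$.

The inequality defining $\nu$ can be written as $\eta N(f,\eta)\le\Delta/32$ with $\eta=\Delta/n$. Consequently:

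- the inequality holds for all $n>\nu$, and it is an equality at $n=\nu$ if $\nu>0$;
- $\nu(f,\Delta)$ is nonincreasing in $\Delta$ and is bounded on compact sets of flow vectors.

Finally, set

$$X(\Delta)=\Big\{f : \sum_aD_a(f_a,f_a^*)\le2\Delta\Big\},\qquad n(\Delta)=\max\Big\{128m,\ \sup_{f\in X(\Delta)}\nu(f,\Delta)\Big\}.$$

By (A2), the set $X(\Delta)$ is compact and shrinks to $f^*$ as $\Delta\to0$. The number $n(\Delta)$ is finite and depends only on $\Delta$, the congestible costs and $f^*$.

## 4. PARTIAL LINEARIZATION METHOD WITH ARCWISE STEPSIZE

Our rule bounds the error that a step may cause on each arc. Given a flow $t$ on an arc $a\in A_0$ and a tolerance $\eta$, an *admissible interval* is an interval $[t^-,t^+]\subset[0,b_a)$ containing $t$ such that

$$\eta/2\le e_a(t,t^+)\le\eta,\qquad \eta/2\le e_a(t^-,t)\le\eta .$$

If $e_a(0,t)\le\eta$, we take $t^-=0$ and drop the second condition.

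Each endpoint approximately solves a scalar equation for one arc. The equation does not involve the direction, the disutilities or the objective function. It is quadratic for affine costs and for the delays $1/(b_a-t)$.

**Partial linearization method with arcwise stepsize (PLAS)**

*Step 0.* Take a starting point $z\in U$.

*Step 1 (new stage).* Put $\Delta=G(z)$ and $n=128m$. If $\Delta=0$, stop.

*Step 2 (new run).* Put $u^0=z$, $k=0$ and $\eta=\Delta/n$.

*Step 3.* Let $\bar u^k$ be given by Algorithm A. For each $a\in A_0$, choose an admissible interval for $f_a^k$. Let $\lambda_k$ be the largest number in $[0,1/2]$ for which every $f_a^k+\lambda_k(\bar f_a^k-f_a^k)$ lies in its interval. Put $u^{k+1}=u^k+\lambda_k(\bar u^k-u^k)$ and increase $k$ by one.

*Step 4.* If $G(u^k)\le\Delta/2$, put $z=u^k$ and go to Step 1. Otherwise, if $k=5n$, double $n$ and go to Step 2. Otherwise go to Step 3.

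The stepsize comes from a ratio test. Each execution of Step 3 counts as an iteration, including those in abandoned runs. An iteration needs one call of Algorithm A, which supplies both the gap and the next direction. Every iterate is linked to the starting point by steps (1) alone, so the lower bounds of Section 5 apply to PLAS as well.

Since $\lambda_k\le1/2$, a positive flow cannot fall to zero in one step. Therefore

$$\max_ae_a(f_a^k,f_a^{k+1})\le\eta,\quad\text{and either }\lambda_k=\tfrac12\ \text{ or }\ \max_ae_a(f_a^k,f_a^{k+1})\ge\eta/2. \tag{6}$$

The first lemma constructs a length on each arc that controls both the errors and the number of steps.

**Lemma 1** *For every $a\in A_0$ and $\eta>0$, there is a locally bounded measurable function $\rho_a\ge0$ on $[0,b_a)$ with the following properties, where $J$ is any closed interval in $[0,b_a)$:*

*(i) $e_a(J)\le\eta\int_J\rho_a$ whenever $e_a(J)\le\eta$;*

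*(ii) $\rho_a(t)\le2/\ell_a(t,\eta)$ for all $t$;*

*(iii) $\int_J\rho_a\le6+3\sqrt{e_a(J)/\eta}$.*

**Proof.** We omit $a$ and write $\ell(t)$ for $\ell_a(t,\eta)$. Define an increasing grid by $g_0=0$ and $e(g_i,g_{i+1})=\eta$. By (A2), all the grid points exist and $g_i\to b$.

For $t\in[g_i,g_{i+1})$, let $\rho(t)$ be the largest of the following numbers:

- $1/(g_{i+1}-g_i)$;
- $1/\ell(g)$, for each $g\in\{g_i,g_{i+1}\}$ with $|t-g|\le\ell(g)$.

The integral of $\rho$ over each cell is at most 3. For a grid point $g$, the number $\ell(g)$ does not exceed the length of any adjacent cell. Hence $\rho(t)\ge1/\ell(g)$ whenever $|t-g|<\ell(g)$.

(i) If $J\subset J'$ and $e(J')=\eta$, then $e(J)\le\eta|J|/|J'|$. When $J$ contains no grid point, we take for $J'$ the cell containing $J$, and (i) follows. When $J$ contains a grid point $g$, we take any such $J'$. Then $|J'|\ge\max\{|J|,\ell(g)\}$, so

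$$e(J)\le\eta\min\{1,|J|/\ell(g)\}.$$

The part of $J$ within distance $\ell(g)$ of $g$ has length at least $\min\{|J|,\ell(g)\}$, which gives (i).

(ii) For $t\in[g_i,g_{i+1})$ we have $\ell(t)\le g_{i+1}-g_i$. If $|t-g|\le\ell(g)$, then $\ell(t)\le\ell(g)+|t-g|\le2\ell(g)$.

(iii) If $J$ contains exactly $j$ whole cells, the Cauchy–Schwarz inequality gives $e(J)\ge j^2\eta$. Moreover, $J$ is covered by $j+2$ closed cells. The proof is complete.

**Lemma 2** *A run with $n\ge n(\Delta)$ reaches a point with gap at most $\Delta/2$ in fewer than $5n$ iterations.*

**Proof.** Consider the convex set $S=\{u\in U : \psi(u)\le\psi(z)+\Delta\}$. By (4), the flow vector $f$ of any point of $S$ lies in $X(\Delta)$. Lemma 1(ii) therefore gives

$$\sum_af_a\rho_a(f_a)\le2N(f,\eta)\le n/16\quad\text{on }S. \tag{7}$$

Define

$$\Lambda(f)=\sum_a\int_0^{f_a}\rho_a,\qquad V_k=\sum_a\Big|\int_{f_a^k}^{f_a^{k+1}}\rho_a\Big|,\qquad \Gamma_j=\sum_{k<j}\lambda_k .$$

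Suppose that the run has made $j$ steps and that $u^0,\dots,u^j\in S$. We estimate the total length $\sum_{k<j}V_k$.

First we consider the decreasing flows. For $k<j$ and $0\le s\le\lambda_k$, let $f(s)=f^k+s(\bar f^k-f^k)$. Since $\bar f^k\ge0$ and $s\le1/2$, we have $(f_a^k-\bar f_a^k)_+\le f_a^k\le2f_a(s)$. By (7), the contribution of the decreasing flows to $V_k$ is

$$\int_0^{\lambda_k}\sum_a(f_a^k-\bar f_a^k)_+\,\rho_a(f_a(s))\,ds\le\lambda_kn/8 .$$

It follows that

$$V_k\le\Lambda(f^{k+1})-\Lambda(f^k)+\lambda_kn/4. \tag{8}$$

Next we bound the net growth of $\Lambda$. Let $\tilde f=(f^0+f^j)/2$. By (5) and (2),

$$\sum_ae_a(f_a^0,\tilde f_a)\le D(u^j,z)\le\psi(u^j)-\psi(z)+\Delta\le2\Delta .$$

Lemma 1(iii) and the Cauchy–Schwarz inequality now give

$$\Lambda(\tilde f)-\Lambda(f^0)\le6m+3\sqrt{2mn}.$$

For the other half of the segment, let $f(s)=f^0+s(f^j-f^0)$ with $1/2\le s\le1$. Here $(f_a^j-f_a^0)_+\le f_a^j\le2f_a(s)$, so integration with (7) gives $\Lambda(f^j)-\Lambda(\tilde f)\le n/16$. Since $n\ge128m$,

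$$\Lambda(f^j)-\Lambda(f^0)\le\Big(\frac3{64}+\frac38+\frac1{16}\Big)n\le\frac n2 .$$

Summing (8), we obtain

$$\sum_{k<j}V_k\le\frac n2+\frac{n\Gamma_j}4. \tag{9}$$

By (5), (6) and Lemma 1(i), we have $D(u^{k+1},u^k)\le\eta V_k$. Also $G(u^k)>\Delta/2$ for $k<j$. Thus (3) and (9) yield

$$\psi(u^j)-\psi(z)\le-\frac{\Delta\Gamma_j}2+\frac\Delta n\Big(\frac n2+\frac{n\Gamma_j}4\Big)=\frac\Delta2-\frac{\Delta\Gamma_j}4. \tag{10}$$

By (3), (5) and (6), one more step raises $\psi$ by at most $m\eta\le\Delta/128$. So the next iterate, if there is one, also lies in $S$. By induction, (9) and (10) hold throughout the run.

Since $\psi(u^j)\ge\psi^*\ge\psi(z)-\Delta$, inequality (10) gives $\Gamma_j\le6$. Then (9) gives $\sum_{k<j}V_k\le2n$. By (6) and Lemma 1(i), every step has $\lambda_k=1/2$ or $V_k\ge1/2$. Hence $j\le12+4n<5n$, and the run can end only by halving the gap. The proof is complete.

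**Theorem 1** *Under (A1) and (A2), a stage of PLAS that starts with gap $\Delta>0$ produces a point with gap at most $\Delta/2$ within $20\,n(\Delta)$ iterations.*

**Proof.** By Lemma 2, the last value of $n$ in the stage is at most $2n(\Delta)$. The values of $n$ double, and each run has at most $5n$ iterations. The proof is complete.

## 5. LOWER BOUNDS AND EXACT ORDER OF COMPLEXITY

We now build a hard network around any given congestible costs. For each $a\in A_0$, take a nondegenerate interval $I_a=[\theta_a^-,\theta_a^+]\subset[0,b_a)$. Define $\varphi_a\in I_a$ and $r_a>0$ by

$$c_a(\theta_a^\pm)=c_a(\varphi_a)\pm r_a .$$

Fix $\pi\ge\max_ac_a(\varphi_a)$ and $M\ge\max\{2\max_a\theta_a^+,\ \sum_a\varphi_a\}$. The network has three kinds of O/D pairs.

- The *main pair* has demand in $[0,M]$ and constant disutility $\pi$. For each $a$, it has one path, consisting of $a$ and an arc of constant cost $\pi-c_a(\varphi_a)$. The flow on this path is $x_a$.
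- For each $a$, an *upper pair* uses only $a$. It has demand $y_a^+\in[0,\varphi_a/2]$ and constant disutility $c_a(\varphi_a)+r_a$.
- For each $a$, a *lower pair* uses only $a$. It has demand $y_a^-\in[0,M]$ and constant disutility $c_a(\varphi_a)-r_a$.

We take the congestible arcs to be vertex-disjoint and attach separate origins and destinations by zero-cost connectors. Then the listed paths are the only ones.

The construction also has a fixed-demand form. Fix each demand at its upper bound, and give the pair a private bypass whose constant cost is its disutility. This changes $\psi$ by a constant, and the arguments below apply for any resolution of ties.

We have $f_a=x_a+y_a^++y_a^-$, and direct substitution gives

$$\psi(u)-\psi^*=\sum_a\Big[D_a(f_a,\varphi_a)+r_a\big(\varphi_a/2-y_a^+\big)+r_ay_a^-\Big]. \tag{11}$$

Indeed, the two sides differ by a constant. The right side is nonnegative and vanishes at $x_a=y_a^+=\varphi_a/2$, $y_a^-=0$. In particular, the equilibrium flow vector is $\varphi$.

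We start from $x_a=y_a^+=0$, $y_a^-=\varphi_a$. The gap at this point is $\frac32\sum_ar_a\varphi_a$.

The idea is as follows. The main pair must refill the arcs one at a time. Whenever a flow leaves $I_a$, an auxiliary pair makes a wrong choice, and this choice remains in the average.

**Lemma 3** *Let $r_a|I_a|\le\zeta$ for all $a$. After $K$ steps (1) with Algorithm A and arbitrary stepsizes,*

$$\psi(u^K)-\psi^*\ge\frac1{20}\Big(\sum_ar_a\varphi_a-8\zeta K-4\zeta m\Big).$$

**Proof.** Put $\Omega_k=\prod_{j=k}^{K-1}(1-\lambda_j)$ and $\omega_k=\lambda_k\Omega_{k+1}$. Then $\Omega_K=1$ and

$$\Omega_{k+1}=\Omega_k+\omega_k,\qquad \Omega_{k+1}u^{k+1}=\Omega_ku^k+\omega_k\bar u^k. \tag{12}$$

Fix an arc and omit its index. We distinguish three disjoint sets of iterations:

- $\mathcal O$: those with $f^k>\theta^+$; here no pair loads the arc;
- $\mathcal S$: those with $f^k\in I$ in which the main pair loads the arc;
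- $\mathcal L$: those with $f^k<\theta^-$ in which the main pair loads the arc; here the lower pair loads it too.

Any load by the main pair or the lower pair equals $M$. Let $\omega_{\mathcal O},\omega_{\mathcal S},\omega_{\mathcal L}$ be the total weights of these sets. By (12), the final point satisfies

$$x=M(\omega_{\mathcal S}+\omega_{\mathcal L}),\qquad y^-\ge M\omega_{\mathcal L},\qquad y^+\le(1-\omega_{\mathcal O})\varphi/2 .$$

Let $d$ be the distance from $f^K$ to $I$. Then

$$\theta^--d\le f^K\le\varphi/2+2y^-+M\omega_{\mathcal S}. \tag{13}$$

Also $D_a(f^K,\varphi)\ge rd$. So the term of this arc in (11) is at least $r\xi$, where

$$\xi=d+y^-+\varphi\,\omega_{\mathcal O}/2 .$$

Consider the weighted overload $E_k=\Omega_k(f^k-\theta^+)_+$. For $k\in\mathcal O$, relation (12) gives $E_{k+1}\ge E_k-\theta^+\omega_k$. For all other $k$ we have $E_k=0\le E_{k+1}$. For $k\in\mathcal S$ we have, in addition,

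$$E_{k+1}\ge\Omega_k(f^k-\theta^+)+\omega_k(M-\theta^+)\ge M\omega_k/2-|I|\,\Omega_k .$$

Since $E_K\le d$, summation yields

$$\sum_{k\in\mathcal S}\big(M\omega_k/2-|I|\,\Omega_k\big)_+\le d+\theta^+\omega_{\mathcal O}. \tag{14}$$

Suppose that $|I|\le\varphi/4$. Then $\theta^-\ge3\varphi/4$ and $\theta^+\le5\varphi/4$. From (13), (14) and $\Omega_k\le1$ we get

$$\varphi/4\le3d+2y^-+\tfrac52\varphi\,\omega_{\mathcal O}+2|I||\mathcal S|\le5\xi+2|I||\mathcal S| .$$

If instead $|I|>\varphi/4$, then $r\varphi\le4\zeta$. In both cases,

$$r\varphi\le20\,r\xi+8\zeta|\mathcal S|+4\zeta .$$

We sum this inequality over the arcs. The main pair loads at most one congestible arc per iteration, so the sets $\mathcal S$ have at most $K$ elements in total. The proof is complete.

We can now show that the index in Theorem 1 is also an obstruction.

**Theorem 2** *Let congestible costs satisfy (A2). Let a flow vector $f$ and a number $\Delta>0$ satisfy $\nu=\nu(f,\Delta)\ge640m$. Then there are a network with these congestible costs and a starting point such that:*

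*(i) the equilibrium flow vector $\varphi$ satisfies $\sum_aD_a(f_a,\varphi_a)\le\Delta/640$;*

*(ii) the initial gap is at most $\Delta$;*

*(iii) for every choice of stepsizes in (1) with Algorithm A, $\psi(u^K)-\psi^*\ge\Delta/2560$ for all $K\le\nu/1024$.*

*The network can be chosen with fixed demands.*

**Proof.** Put $\eta=\Delta/\nu$, so that $N(f,\eta)=\nu/32$. Let $I_a$ be an interval attaining $\ell_a(f_a,\eta)$. Then $r_a|I_a|=\eta/2$, and

$$\sum_ar_af_a=\frac\eta2N(f,\eta)=\frac\Delta{64}.$$

Both $f_a$ and $\varphi_a$ lie in $I_a$. Hence $D_a(f_a,\varphi_a)\le\eta$, which proves (i). For the same reason, $\sum_ar_a\varphi_a$ differs from $\Delta/64$ by at most $m\eta/2\le\Delta/1280$, which proves (ii). Lemma 3 with $\zeta=\eta/2$ gives

$$20\big(\psi(u^K)-\psi^*\big)\ge\frac\Delta{64}-4\eta K-\frac52\eta m\ge\frac\Delta{64}-\frac\Delta{256}-\frac\Delta{256}=\frac\Delta{128}.$$

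The proof is complete.

For smooth costs, the two bounds meet at the same equilibrium and the same accuracy. Recall that $\kappa=\big(\sum_af_a^*\sqrt{c_a'(f_a^*)}\big)^2$.

**Theorem 3** *Fix congestible costs satisfying (A2) and a flow vector $f^*$ with positive components. Suppose that each $c_a$ is continuously differentiable near $f_a^*$ and $c_a'(f_a^*)>0$. Consider all networks satisfying (A1) and (A2) with these congestible costs and equilibrium flows, and all starting points with gap at most 1. There is $\delta_0>0$, depending only on these costs and $f^*$, such that for $0<\delta\le\delta_0$:*

*(i) on every such instance, PLAS reaches gap at most $\delta$ within $10^5\kappa/\delta$ iterations;*

*(ii) on some such instance, no choice of stepsizes in (1) with Algorithm A gives $\psi-\psi^*\le\delta$ within $\kappa/(2000\,\delta)$ iterations.*

**Proof.** (i) Let $f\in X(\Delta)$ and $\eta\le\Delta$. As $\Delta\to0$, the intervals attaining $\ell_a(f_a,\eta)$ shrink to $f_a^*$, uniformly in $f$ and $\eta$. The mean value theorem gives

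$$\eta=\big(c_a'(f_a^*)+o(1)\big)\,\ell_a(f_a,\eta)^2 .$$

So $N(f,\eta)\le\sqrt{2\kappa/\eta}$ for small $\Delta$. It follows that $n(\Delta)\le2048\,\kappa/\Delta$ for all $\Delta\le\Delta_1$, where $\Delta_1\in(0,1)$ depends only on the costs and $f^*$.

The initial gaps of successive stages decrease at least by half. By Theorem 1, the stages with $\delta<\Delta\le\Delta_1$ take at most $81920\,\kappa/\delta$ iterations in total.

There are at most $1+\log_2(1/\Delta_1)$ earlier stages. In each of them,

$$n(\Delta)\le\max\Big\{128m,\ \sup_{f\in X(1)}\nu(f,\Delta_1)\Big\}.$$

Their total length is therefore bounded in terms of the costs and $f^*$. This proves (i) for small $\delta$.

(ii) Use the network above with $\varphi=f^*$ and $r_a=s\sqrt{c_a'(f_a^*)}$, where $s=40\delta/\sqrt\kappa$. For small $\delta$, the intervals $I_a$ exist and $r_a|I_a|=(2+o(1))s^2\le3s^2$. We have $\sum_ar_a\varphi_a=40\delta$, so the initial gap is $60\delta\le1$. By Lemma 3,

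$$\psi(u^K)-\psi^*\ge2\delta-\frac{240\,\delta^2}{\kappa}(8K+4m).$$

This exceeds $\delta$ when $K\le\kappa/(2000\,\delta)$ and $\delta$ is small. The proof is complete.

For the queueing delays $c_a(t)=1/(b_a-t)$, for example, $\sqrt\kappa=\sum_af_a^*c_a(f_a^*)$ is the total delay at equilibrium.

For power costs, which include the BPR functions of traffic assignment, the initial stages can be estimated explicitly. Zero equilibrium flows are allowed here.

**Theorem 4** *Let (A1) and (A2) hold, with congestible costs $c_a(t)=c_a(0)+\alpha_at^{q_a}$, where $\alpha_a>0$ and $1\le q_a\le q$. From any starting point with gap $G_0>\delta>0$, PLAS reaches gap at most $\delta$ within*

$$C\Big(\frac\kappa\delta+q^2m\Big\lceil\log_2\frac{G_0}\delta\Big\rceil\Big)$$

*iterations, where $C$ is an absolute constant.*

**Proof.** Put $s_a(t)=t\sqrt{c_a'(t)}$ and $\ell=\ell_a(t,\eta)$. If $\ell<t/q$, then $\eta\le c_a'(t+\ell)\ell^2\le3c_a'(t)\ell^2$. Thus, in all cases,

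$$t/\ell\le q+s_a(t)\sqrt{3/\eta}. \tag{15}$$

We claim that

$$s_a(t)\le2s_a(f_a^*)+q\sqrt{8D_a(t,f_a^*)}. \tag{16}$$

Let $\beta=q_a+1\ge2$ and suppose that $s_a(t)>2s_a(f_a^*)$. Then $f_a^*<4^{-1/\beta}t$. The function $D_a(t,\cdot)$ decreases on $[0,t]$, and $4^{1/\beta}\le1+2/\beta$. Hence

$$D_a(t,f_a^*)\ge\alpha_at^\beta\Big(\frac3{4\beta}-\frac{4^{1/\beta}-1}4\Big)\ge\frac{\alpha_at^\beta}{4\beta}\ge\frac{s_a(t)^2}{8q^2},$$

which proves (16).

For $f\in X(\Delta)$, summing (16) gives $\sum_as_a(f_a)\le2\sqrt\kappa+4q\sqrt{m\Delta}$. By (15), for $n\ge m$,

$$N(f,\Delta/n)\le4\sqrt n\,\Big(\sqrt{\kappa/\Delta}+2q\sqrt m\Big).$$

Therefore $n(\Delta)\le2^{15}(\kappa/\Delta+4q^2m)$. At most $\lceil\log_2(G_0/\delta)\rceil$ stages start with $\Delta>\delta$, and their values of $1/\Delta$ sum to at most $2/\delta$. Theorem 1 gives the result. The proof is complete.

## 6. COMPARISON WITH OTHER STEPSIZE RULES

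Both examples below have one congestible arc with $c(t)=t$, and they satisfy $\kappa\le1$ and $G_0\le2$. By Theorem 4, PLAS solves them to any fixed accuracy in a number of iterations that does not depend on the parameters $M$ and $R$.

**Example 1 (nonincreasing stepsizes).** Take the network of Section 5 with $\varphi=1$, $r=0.01$, $I=[0.99,1.01]$ and $M\ge3$. We show that every nonincreasing stepsize sequence gives

$$\psi(u^K)-\psi^*\ge3\cdot10^{-4}\quad\text{for all }K\le M .$$

We use the notation from the proof of Lemma 3. Call a step long if $\lambda_k>1/(10M)$, and short otherwise. A long step has $\Omega_k\le10M\omega_k$. By (14), the long steps in $\mathcal S$ contribute at most $4d+4.04\,\omega_{\mathcal O}$ to $M\omega_{\mathcal S}$.

The short steps come last, so each of them has $\Omega_k\ge1-K/(10M)\ge0.9$. The quantity $\Omega_kf^k$ is nondecreasing, and it grows by at least $M\omega_k$ when $k\in\mathcal S$. We compare its values at the first and last short steps in $\mathcal S$, and add at most $0.1$ for the last one. This shows that the short steps contribute at most $1.01-0.9\cdot0.99+0.1<0.22$ to $M\omega_{\mathcal S}$.

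Now (13) gives

$$0.27\le5d+2y^-+4.04\,\omega_{\mathcal O}\le9\xi ,$$

so the error is at least $r\xi\ge3\cdot10^{-4}$.

This example covers the stepsizes $1/(k+1)$ and $2/(k+2)$. It also covers the rule of Konnov, Laitinen and Pinyagina, for any majorant, when the stepsize is kept unchanged after a successful test.

**Example 2 (descent rules).** Let $R\ge1$ be an integer, and put $\pi_j=(13R)^{j-R-1}$ and $M_j=1/(R\pi_j)$. Pairs $j=1,\dots,R$ share the congestible arc. Pair $j$ has constant disutility $\pi_j$ and demand $y_j\in[0,M_j]$. A further pair has zero disutility and demand $y_0\in[0,1]$, and it uses its own arc of constant cost 1. Then

$$\psi=y_0+f^2/2-\sum_{j\ge1}\pi_jy_j,\qquad f^*=\pi_R,\qquad \psi-\psi^*\ge y_0 .$$

Start from $y_0=1$ and $y_j=0$ for $j\ge1$, so that $G_0=2$. Consider any rule with $\psi(u^{k+1})\le\psi(u^k)$.

Suppose that $k<R$ and $f^k<\pi_{k+1}$, as is true for $k=0$. Then $\bar f^k\ge M_{k+1}\ge13$, and so $\bar f^k-f^k\ge M_{k+1}/2$. Moreover,

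$$G(u^k)\le1+(f^k)^2+\sum_{j=1}^R\pi_jM_j\le3 .$$

The change in $\psi$ equals $-\lambda_kG(u^k)+\lambda_k^2(\bar f^k-f^k)^2/2$. Descent therefore forces $\lambda_k\le6/(\bar f^k-f^k)^2$. Consequently,

$$\lambda_k\le24/M_{k+1}^2,\qquad f^{k+1}<\pi_{k+1}+12/M_{k+1}\le\pi_{k+2}.$$

By induction, these estimates hold for all $k<R$. Since $M_j=13(13R)^{R-j}$, we get $\sum_{k<R}\lambda_k\le1/7$. Hence

$$\psi(u^K)-\psi^*\ge y_0^K\ge6/7\quad\text{for all }K\le R .$$

Thus exact linesearch, Armijo linesearch and all other descent rules can need a number of iterations proportional to the number of O/D pairs, while the bound of Theorem 4 stays constant.

## 7. CONCLUSION

For separable network equilibrium problems satisfying (A1) and (A2), one index gives both an upper and a lower bound on the worst-case work of partial linearization over all stepsize rules. For smooth costs with positive equilibrium flows and slopes, the resulting order at small gaps is $\kappa/\delta$. It is attained by an arcwise ratio test that never evaluates the objective function. The same uniform guarantee is impossible for descent rules, so giving up linesearch can reduce the number of iterations as well as their cost.

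The absolute constants have not been optimized, and we make no claim about practical running times. The lower bounds do not cover away steps, separate stepsizes for different pairs, or the splitting of demand among tied paths. Costs that depend on several arc flows remain to be studied.
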